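\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vep}{\varepsilon}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\bf Exact Minimum Sample Size for Simultaneous Estimation of Any Number of Multinomial or Poisson Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum sample size for estimating all probabilities of a discrete distribution with margin of error $\vep$ and simultaneous confidence $1-\delta$. The number of categories may be infinite. We prove that, at every confidence level, the limiting coverage probability is minimized by a distribution whose positive probabilities are all equal, except possibly for one smaller probability. At confidence $95\%$ or more, this distribution has exactly three categories. It is uniform at $95\%$, and it is not uniform at very high confidence. We then derive a closed formula which equals the minimum sample size for all small $\vep$ outside a set of vanishing density. The same formula, with an explicit constant, holds for Poisson parameters with a bounded sum.
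\end{abstract}

\section{Introduction}

Chen \cite{ChenP,ChenB} showed that the minimum sample size for estimating one Poisson or binomial parameter can be computed exactly, because the coverage probability is minimized on a finite set. In practice, counts are usually divided among many categories, and all categories are reported together. This leads to the following problem.

Let $3\le k\le\infty$, let $p=(p_i)$ be a probability vector with $k$ coordinates, and let $N_i$ be the count of category $i$ among $n$ independent observations from $p$. The coverage probability is
\[
C_n(p)=\Pr\{|N_i/n-p_i|<\vep \text{ for all } i\}.
\]

\medskip
{\it Which distribution is the hardest to estimate, and what is the smallest sample size $n_k(\vep,\delta)$ for which $C_n(p)>1-\delta$ for every $p$?}
\medskip

The standard answer is due to Thompson \cite{Thompson}. He combines the normal approximation with Bonferroni's inequality and takes a uniform distribution on a few categories as the worst case. This gives $n\approx1.27359/\vep^2$ for $\delta=0.05$. Fitzpatrick and Scott \cite{FS} gave lower bounds for the limiting coverage probability, and Kwong \cite{Kwong} proposed basing the sample size on the singular normal limit itself. For fixed $n$ and finite $k$, Wang \cite{Wang} gave a procedure for computing the infimum of the coverage probability. Error bounds for infinite $k$ are given in \cite{KP,CKL}. To our knowledge, the form of the worst case has not been established for the coverage probability itself, and no exact formula for $n_k(\vep,\delta)$ is known.

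We provide both. For instance, let $\xi=1.1048\ldots$ be one third of the upper $5\%$ point of the range of three independent standard normal variables. We prove that
\begin{equation}\label{formula}
n_k(\vep,0.05)=\left\lfloor\frac1{2\vep}\left\lceil\frac{2\xi^2}{\vep}\right\rceil\right\rfloor+1
\qquad\text{for every } 3\le k\le\infty,
\end{equation}
provided that $\vep$ is small and $2\xi^2/\vep$ is not within $\vep(\ln\frac1\vep)^{c}$ of an integer, where $c$ is a constant.

Section 2 finds the form of the least favorable distribution. Section 3 specializes to confidence levels of $95\%$ and above. Section 4 gives the sample size formula, and Section 5 gives its Poisson counterpart. Section 6 concludes. The four theorems are proved in the Appendices.

We write $\phi_\sigma$ for the centered normal density with \emph{variance} $\sigma$, $\Phi$ for the standard normal distribution function, and $\Pb=1-\Phi$. Convolution is denoted by $*$. We use Pr\'ekopa's theorem \cite{Prekopa} that marginals, and hence convolutions, of log-concave functions are log-concave.

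\section{Control of Limiting Coverage Probability}

Let $Z_1,Z_2,\ldots$ be the increments of a Brownian bridge over consecutive intervals of lengths $p_1,p_2,\ldots$. This is the normal limit of the vector with coordinates $(N_i-np_i)/\sqrt n$. For $x>0$, define
\[
\Gamma(p,x)=\Pr\{|Z_i|<x\text{ for all }i\},\qquad G_k(x)=\inf_p\Gamma(p,x),
\]
where the infimum is over probability vectors with $k$ coordinates.

\begin{theorem}\label{T1}
Let $x>0$ and $3\le k<\infty$. Up to the order of its coordinates, every minimizer of $\Gamma(\cdot,x)$ has the form
\begin{equation}\label{shape}
(\underbrace{s,\ldots,s}_{m},\,t,\,0,\ldots,0),\qquad 0<t=1-ms\le s,
\end{equation}
where $m\ge2$ and $x^2(m-4)\le2\ln m$. For $k=\infty$, the infimum is attained at a vector of the same form.
\end{theorem}

The proof is in Appendix A. Whatever the value of $k$, the minimization is thus reduced to finitely many problems in the single variable $s$.

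By Pr\'ekopa's theorem each $\Gamma(p,\cdot)$ is log-concave, and hence so is $G_k$. Theorem \ref{T1} shows that $G_k>0$. Moreover $1-x^{-2}\le G_k(x)\le 2\Phi(2x)-1$, by Chebyshev's inequality and the choice $p=(\frac12,\frac12,0,\ldots)$. It follows that $G_k$ increases continuously and strictly from $0$ to $1$. We define $\xi_k(\delta)$ by
\[
G_k(\xi_k(\delta))=1-\delta ,
\]
and we call a minimizer of $\Gamma(\cdot,\xi_k(\delta))$ \emph{least favorable}.

\section{Control at High Confidence Levels}

At the confidence levels most often used, categories beyond the third do not increase $\xi_k(\delta)$. Let $3x_0=3.314\ldots$ be the upper $5\%$ point of the range of three independent standard normal variables \cite{Harter}.

\begin{theorem}\label{T2}
Let $0<\delta\le0.05$. Then $\xi_k(\delta)=\xi_3(\delta)$ for all $3\le k\le\infty$. For finite $k$, every least favorable distribution has exactly three positive coordinates, namely $s,s,1-2s$ with $\frac13\le s<\frac12$. Moreover:
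\begin{enumerate}
\item[(i)] if $\delta=0.05$, then $s=\frac13$ and $\xi_k(\delta)=x_0$;
\item[(ii)] if $\delta\le10^{-5}$, then $s>\frac13$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. Statement (ii) shows that the exceptional coordinate $t$ cannot be removed from Theorem \ref{T1}. Minimizing $\Gamma$ over uniform distributions alone can give too small a sample size.

\section{Control of Absolute Error for Multinomial Parameters}

For $\xi,c>0$, put
\[
n^{\pm}(\vep;\xi,c)=\left\lfloor\frac1{2\vep}\left\lceil\frac{2\xi^2}{\vep}\pm\vep\Big(\ln\frac1\vep\Big)^{c}\right\rceil\right\rfloor+1 .
\]

\begin{theorem}\label{T3}
For every $0<\delta<1$ there are $c,\vep_0>0$ such that, for all $3\le k\le\infty$ and $0<\vep<\vep_0$,
\[
n^-(\vep;\xi_k(\delta),c)\le n_k(\vep,\delta)\le n^+(\vep;\xi_k(\delta),c).
\]
\end{theorem}

The proof is in Appendix C. Write $\xi=\xi_k(\delta)$. The two bounds are the same integer unless $2\xi^2/\vep$ is within $\vep(\ln\frac1\vep)^c$ of an integer. As $u\to0$, the exceptional margins occupy a fraction $O(u(\ln\frac1u)^c)$ of $(0,u)$. For these margins the bounds differ by at most $\frac1{2\vep}+1$. Formula (\ref{formula}) follows from Theorems \ref{T2} and \ref{T3}.

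No other estimator improves the leading constant $\xi^2$. To see this, take $y<\xi$ and a finitely supported minimizer of $\Gamma(\cdot,y)$. Apply the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} at this point, in the multinomial model on its support, with the bowl-shaped loss $\mathbf 1\{\|u\|_\infty>y\}$. For every sequence of estimators $T_n$ it gives
\[
\liminf_{n\to\infty}\,\sup_p\Pr\{\sqrt n\,\|T_n-p\|_\infty>y\}\ge1-G_k(y)>\delta .
\]
Thus, for small $\vep$, no estimator meets the requirement with $\lfloor y^2/\vep^2\rfloor$ observations.

\section{Control of Absolute Error for Poisson Parameters}

Now let $1\le k\le\infty$. Suppose that each observation consists of $k$ independent Poisson variables with means $\lambda_i\ge0$, and that $\sum_i\lambda_i\le\Lambda$ for a known $\Lambda>0$. Let $\widehat\lambda_i$ be the sample means of $n$ observations.

\begin{theorem}\label{T4}
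Let $0<\delta<1$ and
\[
\xi=\max_{1\le m\le k}\sqrt{\frac{\Lambda}{m}}\;\Phi^{-1}\!\left(\frac{1+(1-\delta)^{1/m}}2\right),
\]
where $m$ runs over integers. There are $c,\vep_0>0$, depending only on $\delta$ and $\Lambda$, with the following property. For $0<\vep<\vep_0$, the smallest $n$ such that
\[
\Pr\{|\widehat\lambda_i-\lambda_i|<\vep\text{ for all }i\}>1-\delta\qquad\text{whenever }\textstyle\sum_i\lambda_i\le\Lambda
\]
satisfies $n^-(\vep;\xi,c)\le n\le n^+(\vep;\xi,c)$.
\end{theorem}

The proof is in Appendix D. The case $k=1$ is the absolute error problem of \cite{ChenP} on the interval $[0,\Lambda]$.

\section{Conclusion}

We have found the form of the least favorable distribution for simultaneous estimation with a fixed margin of error, and a formula for the minimum sample size that applies to any number of categories.

Two matters are left open. We have not decided whether $t<s$ can occur in (\ref{shape}) with $m\ge3$. Also, $c$ and $\vep_0$ are not computed, so the theorems do not certify the formula at a specified margin such as $\vep=0.05$. As evidence of its range, we note that the right side of (\ref{formula}), with the two-category constant $\xi=\frac12\Phi^{-1}(1-\delta/2)$, reproduces all fifteen binomial sample sizes in \cite[Table 1]{ChenB}, where $\vep$ is as large as $0.1$.

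\appendix

\section{Proof of Theorem \ref{T1}}

Let $f_a(z)=e^{-az^2/2}$ for $|z|<1$, and $f_a(z)=0$ otherwise. Suppose that the positive coordinates of $p$ are $p_1,\ldots,p_K$, and put $a_i=x^2/p_i$. The $Z_i/x$ are distributed as independent centered normal variables with variances $1/a_i$, conditioned to have sum zero. Hence
\begin{equation}\label{conv}
\Gamma(p,x)=\frac{1}{\phi_{1/x^2}(0)}\Big(\prod_{i=1}^K\sqrt{\frac{a_i}{2\pi}}\Big)(f_{a_1}*\cdots*f_{a_K})(0).
\end{equation}
The plan is to show that, if the smallest coordinate is in equilibrium with the largest, then $\Gamma$ can be lowered by moving mass from the smallest coordinate to any other coordinate that is below the largest.

For $a\ge b>0$ and $-1<v<1$, define
\begin{gather*}
d=\frac{a-b}2,\qquad q=1-v^2,\qquad R=\int_0^qe^{-du}\,\mathrm du,\\
I=a(1+v)R-2+2ve^{-dq},\qquad
J=a(1+v)\int_0^que^{-du}\,\mathrm du+2vqe^{-dq}.
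\end{gather*}
For fixed $a$ we have $\partial I/\partial b=J/2$. For a bounded function $g\ge0$ on $(0,2)$, define
\[
W(v)=g(1+v)e^{-av^2/2},\qquad \Delta(a,b;g)=\int_{-1}^1WI\,\mathrm dv .
\]
Finally, let $\chi(z)=z/(e^z-1)$, with $\chi(0)=1$. This function is decreasing, and $\chi(z)+z/2=\frac z2\coth\frac z2$ is increasing for $z\ge0$. Thus $-\frac12\le\chi'\le0$ and $1-z/2\le\chi(z)\le1$ for $z\ge0$. Direct calculation gives
\begin{equation}\label{Iforms}
d\cdot I=(b+av)-(a+bv)e^{-dq},\qquad \frac IR=b+av-\frac{2\chi(dq)}{1+v}.
\end{equation}
The argument rests on six lemmas.

\begin{lemma}\label{L1}
$G_3(x)<2\Phi(2x)-1$. Consequently, for $k\ge3$, a minimizer has at least three positive coordinates.
\end{lemma}

\begin{proof}
Take $p=(\frac{1-\eta}2,\frac{1-\eta}2,\eta)$. Then $Z_1-Z_2$ and $Z_3$ are independent, with variances $1-\eta$ and $\eta(1-\eta)$, and $2\max(|Z_1|,|Z_2|)=|Z_1-Z_2|+|Z_3|$. For independent standard normal variables $V,V'$, it follows that, as $\eta\to0$,
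\[
\Gamma(p,x)\le\Pr\Big\{|V|+\sqrt\eta\,|V'|<\frac{2x}{\sqrt{1-\eta}}\Big\}
=2\Phi(2x)-1-2\phi_1(2x)\sqrt{2\eta/\pi}+o(\sqrt\eta).
\]
A vector with at most two positive coordinates has $\Gamma\ge2\Phi(2x)-1$.
\end{proof}

\begin{lemma}\label{L2}
Let $p$ be a minimizer. Let $i\ne j$ satisfy $a_i\ge a_j$, and let $g$ be the convolution of the $f_{a_l}$ with $l\ne i,j$. Then $\Delta(a_i,a_j;g)\le0$, with equality if $a_i>a_j$.
\end{lemma}

\begin{proof}
Vary $\sigma=1/a$ and $\tau=1/b$ near $1/a_i$ and $1/a_j$, keeping $\sigma+\tau$ fixed. By (\ref{conv}) and symmetry, $\Gamma$ is a constant positive multiple of
\[
F(\sigma)=2\int_0^2g(y)\int_{y-1}^1\phi_\sigma(u)\phi_\tau(y-u)\,\mathrm du\,\mathrm dy .
\]
By the heat equation, the derivative of the inner integrand with respect to $\sigma$ is
\[
\tfrac12\,\partial_u\big[\phi_\sigma'(u)\phi_\tau(y-u)+\phi_\sigma(u)\phi_\tau'(y-u)\big].
\]
Putting $y=1+v$ and using (\ref{Iforms}), we obtain, for $\sigma\le\tau$,
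\begin{align*}
F'(\sigma)&=\int_{-1}^1g(1+v)\big[(b+av)\phi_\sigma(v)\phi_\tau(1)-(a+bv)\phi_\sigma(1)\phi_\tau(v)\big]\mathrm dv\\
&=\frac{\sqrt{ab}}{2\pi}\,e^{-b/2}\,d\cdot\Delta(a,b;g).
\end{align*}
If $a_i>a_j$, then $F'=0$ gives $\Delta=0$. If $a_i=a_j$ and $\Delta>0$, then $F'>0$ immediately to the left of $1/a_i$, which contradicts minimality.
\end{proof}

\begin{lemma}\label{L3}
$I/R$ is strictly increasing in $v$. Hence $I$ changes sign at most once, from negative to positive.
\end{lemma}

\begin{proof}
By (\ref{Iforms}), the derivative is
$a+\frac{2\chi(dq)}{(1+v)^2}+\frac{4vd\,\chi'(dq)}{1+v}$. The last term is nonnegative for $v\le0$. It is at least $-d>-a$ for $v>0$.
\end{proof}

In the next two lemmas we assume that
\begin{equation}\label{hyp}
\begin{gathered}
v_*\in\{0,1\},\quad g\text{ is bounded, positive and log-concave on }(0,1+v_*),\\
g=0\text{ on }[1+v_*,2),\quad\text{and}\quad\Delta(a,b;g)=0 .
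\end{gathered}
\end{equation}
For $-1<v<v_*$, put $M(v)=\int_v^{v_*}WI$. This function tends to zero at both endpoints.

\begin{lemma}\label{L4}
Under (\ref{hyp}), $0\le M\le2WR$ for $v\le0$, and $0\le M\le\frac43WR$ for $v\ge0$.
\end{lemma}

\begin{proof}
Lemma \ref{L3} gives $M\ge0$. Define the continuously differentiable function
\[
\gamma(v)=\frac{3+v}4\quad(v\le0),\qquad\gamma(v)=\frac{3+4v}{4(1+v)}\quad(v\ge0),
\]
and let $B=R/\gamma$. It suffices to show that $M\le WB$.

We first show that $\beta=(B'+I)/B-av$ is nonincreasing. Let $X=e^{-dq}/R=\chi(dq)/q$. Since $R'/R=-2vX$ and $I/R=a(1+v)-2d-2(1-v)X$,
\[
\beta=-\frac{\gamma'}\gamma+a[(1+v)\gamma-v]-2d\gamma-2X[v+(1-v)\gamma].
\]
In particular, $\beta$ is continuous. For $v<0$,
\[
\beta=-\frac1{3+v}+\frac{a(3+v^2)}4-\frac{d(3+v)}2-\frac{(3-v)\chi(dq)}{2(1-v)}.
\]
With $u=-v\in(0,1)$, its derivative with respect to $v$ is
\[
\beta'=\Big[\frac1{(3-u)^2}-\frac{\chi(dq)}{(1+u)^2}\Big]-\frac{au}2-\frac d2-\frac{u(3+u)\,d\,\chi'(dq)}{1+u}.
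\]
The bracket is at most $(1-\chi(dq))/4\le d/8$. Using $a\ge2d$ and $\chi'\ge-\frac12$, we get
\[
\beta'\le d\,\Big[\frac18-\frac12+\frac{u(1-u)}{2(1+u)}\Big]\le0 .
\]
For $v>0$,
\[
\beta=\frac{3a}4-\frac1{(1+v)(3+4v)}-\frac{d(3+4v)}{2(1+v)}-\frac{(3+5v)X}{2(1+v)}.
\]
Here $X$ is increasing in $v$, and $X\ge1-d/2$. Therefore
\[
(1+v)^2\beta'\le\frac{7+8v}{(3+4v)^2}-\frac d2-X\le\frac79-1<0 .
\]

Now let $E=M-WB$ and $\kappa(v)=-(\ln g)'(1+v)$, the derivative being taken from the right. The function $\kappa$ is nondecreasing. The function $E$ is locally Lipschitz, with $E'=WB(\kappa-\beta)$ almost everywhere. Since $\kappa-\beta$ is nondecreasing, $E$ is first nonincreasing and then nondecreasing. Also $E\to0$ at $-1$, and $\limsup E\le0$ at $v_*$. Hence $E\le0$.
\end{proof}

\begin{lemma}\label{L5}
Under (\ref{hyp}), $\displaystyle\int_{-1}^1W\Big(J-\frac v2I\Big)\mathrm dv>0$.
\end{lemma}

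\begin{proof}
Let $\theta=R^{-1}\int_0^que^{-du}\,\mathrm du$ and $U=(q-\theta)e^{-dq}>0$. Then
\[
J=\theta I+2\theta+2vU,\qquad \frac{\partial\theta}{\partial q}=\frac UR .
\]
We have $\theta=(1-\chi(dq))/d$, interpreted as $q/2$ when $d=0$. So $U/R=-\chi'(dq)$, and $U\le R/2$. Also $\theta\ge R/2$, because $\theta$ is the mean of a probability density on $[0,\infty)$ that is bounded by $1/R$.

We have $WI=-M'$ and $\partial\theta/\partial v=-2vU/R$. Integrating $WI(\theta-v/2)$ by parts shows that the integral in the lemma equals
\[
\int_{-1}^{v_*}W\Big[2\theta+2vU-S\Big(\frac R2+2vU\Big)\Big]\mathrm dv,\qquad S=\frac M{WR}.
\]
The bracket is affine in $S$, so we check it at the extreme values allowed by Lemma \ref{L4}.
\begin{itemize}
\item At $S=0$, it is at least $R(1-|v|)>0$.
\item For $v<0$ and $S=2$, it equals $(2\theta-R)-2vU>0$.
\item For $v>0$ and $S=\frac43$, it equals $2\theta-\frac23R-\frac23vU\ge\frac13(1-v)R>0$.\qedhere
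\end{itemize}
\end{proof}

\begin{lemma}\label{L6}
Let $V$ have density proportional to $f_\alpha$, where $\alpha>0$. Let $V'$ be independent of $V$, and let it either be zero or have an even log-concave density. Put $\mu(y)=\mathbb E[V^2\mid V+V'=y]$. Then $\mu(y)+y/2$ is nondecreasing for $y\ge0$ in the interior of the support of $V+V'$.
\end{lemma}

\begin{proof}
If $V'=0$, then $\mu(y)=y^2$. Otherwise we use Efron's theorem \cite{Efron}: each of two independent variables with log-concave densities is stochastically nondecreasing in their sum. Apply it to both $V$ and $V'$. The conditional quantile functions $z_y$ of $V$ then satisfy $0\le z_{y'}-z_y\le y'-y$ for $y<y'$. For $0\le y<y'$ it follows that
\[
z_{y'}^2-z_y^2\ge2z_y(z_{y'}-z_y)\ge-2(y'-y)\max(-z_0,0).
\]
Given $V+V'=0$, the density of $V$ is even and unimodal on $(-1,1)$. Hence $\int_0^1\max(-z_0,0)\le\frac14$. Integration gives $\mu(y')-\mu(y)\ge-(y'-y)/2$.
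\end{proof}

We can now prove the theorem. Let $k<\infty$, and let $p$ be a minimizer, which exists by continuity. Order its positive coordinates so that $a_1\ge a_2\ge\cdots\ge a_K$. By Lemma \ref{L1}, $K\ge3$. Suppose that $a_2>a_K$. For $b\in[a_K,a_2]$, put
\[
g_b=f_{a_2+a_K-b}*f_{a_3}*\cdots*f_{a_{K-1}},\qquad H(b)=\Delta(a_1,b;g_b),
\]
where only the first factor is present if $K=3$. Lemma \ref{L2}, applied to the pairs $(1,K)$ and $(1,2)$, gives
\begin{equation}\label{ends}
H(a_K)=0,\qquad H(a_2)\le0 .
\end{equation}
We have $\partial g_b/\partial b=\frac12\mu g_b$, with $\mu$ as in Lemma \ref{L6} for $\alpha=a_2+a_K-b$. Hence
\[
2H'(b)=\int W\Big(J-\frac v2I\Big)\mathrm dv+\int WI\Big(\mu(1+v)+\frac v2\Big)\mathrm dv .
\]
At any zero of $H$, condition (\ref{hyp}) holds, so the first integral is positive by Lemma \ref{L5}. The second is nonnegative. Indeed, $WI$ has integral zero and changes sign once, from negative to positive, while the other factor is nondecreasing. Thus $H'>0$ at every zero of $H$, which is incompatible with (\ref{ends}). Therefore $a_2=a_K$, and $p$ has the form (\ref{shape}) with $m\ge2$.

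To bound $m$, we use the fact that Mills' ratio is decreasing, that is,
\begin{equation}\label{mills}
\Pb(z')\le\Pb(z)e^{-(z'^2-z^2)/2}\qquad(0\le z\le z').
\end{equation}
Suppose that $x^2(m-4)>2\ln m$, so that $m>4$. The convex function $x^2(u-4)-2\ln u$ is negative at $4$ and positive at $m$. It is therefore positive at each $u=1/p_i\ge m$. Consequently
\[
\Pr\{|Z_i|\ge x\}\le2\Pb(x\sqrt u)\le2\Pb(2x)e^{-x^2(u-4)/2}<2\Pb(2x)\,p_i .
\]
Summing over $i$ contradicts Lemma \ref{L1}.

It follows that $G_k(x)$ is constant for all large finite $k$. For an infinite vector $p$,
\[
\Gamma(p,x)=\lim_{j\to\infty}\Pr\{|Z_i|<x,\ i\le j\}\ge\lim_{j\to\infty}G_{j+1}(x).
\]
This proves the assertion for $k=\infty$.

\section{Proof of Theorem \ref{T2}}

Let $p^\circ=(\frac13,\frac13,\frac13)$ and
\[
Q(x)=1-\Gamma(p^\circ,x),\qquad\psi_x(u)=2\Pb\big(x/\sqrt{u(1-u)}\big).
\]
Under $p^\circ$, the vector $Z$ has the same covariance as $(V_1-V_2,V_2-V_3,V_3-V_1)/3$, where the $V_i$ are independent standard normal variables. Hence $Q(x_0)=0.05$. The only numerical information about $x_0$ that we use is $1.1046\le x_0\le1.105$. In the next two lemmas, $k$ is finite.

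\begin{lemma}\label{L7}
If $x\ge x_0$, then $m=2$ in (\ref{shape}).
\end{lemma}

\begin{proof}
Let $z=3x/\sqrt2$. Then $Q(x)$ is the standard normal measure of the exterior of a regular hexagon with inradius $z$, and $\psi_x(\frac13)$ is that of the exterior of a strip with half-width $z$. In polar coordinates,
\[
Q(x)=\frac6\pi\int_0^{\pi/6}e^{-z^2/(2\cos^2\omega)}\mathrm d\omega,\qquad
\psi_x(\tfrac13)=\frac2\pi\int_0^{\pi/2}e^{-z^2/(2\cos^2\omega)}\mathrm d\omega .
\]
Hence $\psi_x(\frac13)/Q(x)$ decreases in $x$. For $u\le\frac13$, the ratio $\psi_x(u)/\psi_x(\frac13)$ is also nonincreasing in $x$, because $z\phi_1(z)/\Pb(z)$ is increasing. By the union bound, a vector with all coordinates at most $\frac13$ is therefore not a minimizer for any $x\ge x_0$ if
\begin{equation}\label{bonf}
\sum_i\psi_{x_0}(p_i)<0.05 .
\end{equation}

\emph{Case 1: $m\ge4$.} For $u\le\frac14$, put $z=x_0/\sqrt{u(1-u)}\ge2.55$. Then
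\[
\frac{\mathrm d\ln\psi_{x_0}(u)}{\mathrm d\ln u}=\frac{z\phi_1(z)}{\Pb(z)}\cdot\frac{1-2u}{2(1-u)}\ge\frac{z^2}3>1 .
\]
So $\psi_{x_0}(u)/u$ is increasing on $(0,\frac14]$. The sum in (\ref{bonf}) is at most $4\psi_{x_0}(\frac14)\le8\Pb(2.55)<0.044$.

\emph{Case 2: $m=3$ and $t\ge0.09$.} For $t\in[t_1,t_2]$, the sum in (\ref{bonf}) is at most $3\psi_{x_0}(\frac{1-t_1}3)+\psi_{x_0}(t_2)$. A table of the normal distribution gives the following bounds.
\[
\begin{array}{c|c}
[t_1,t_2]&\text{upper bound}\\\hline
{}[0.09,\,0.115]&6\Pb(2.40)+2\Pb(3.46)<0.0498\\
{}[0.115,\,0.16]&6\Pb(2.42)+2\Pb(3.01)<0.0493\\
{}[0.16,\,0.22]&6\Pb(2.46)+2\Pb(2.66)<0.0496\\
{}[0.22,\,0.25]&6\Pb(2.51)+2\Pb(2.55)<0.0471
\end{array}
\]

\emph{Case 3: $m=3$ and $t<0.09$.} Put $a=x^2/t$ and $b=x^2/s$, so that $a\ge13.5$ and $3.66\le b\le0.3a$. By Lemma \ref{L2}, it suffices to show that $\Delta(a,b;f_b*f_b)>0$. For $0<y<2$,
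\[
(f_b*f_b)(y)=e^{-by^2/4}\int_{|u|<1-y/2}e^{-bu^2}\mathrm du .
\]
This is the product of $g_0(y)=(2-y)e^{-b(y^2-1)/4}$ and a positive increasing function. By Lemma \ref{L3}, it suffices to show that $\Delta(a,b;g_0)>0$. Let $A=a+b/2$. By (\ref{Iforms}), $d\cdot\Delta(a,b;g_0)=D_1-D_2$, where
\begin{align*}
D_1&=\int_{-1}^1(1-v)(b+av)e^{-bv/2-Av^2/2}\mathrm dv,\\
D_2&=e^{-d}\int_{-1}^1(1-v)(a+bv)e^{-bv/2-3bv^2/4}\mathrm dv .
\end{align*}
The integrand of $D_1$ is negative for $|v|>1$. Extending the integral to the real line gives
\[
D_1\ge\sqrt{\frac{2\pi}A}\,e^{b^2/(8A)}\Big[\Big(1+\frac b{2A}\Big)\Big(b-\frac{ab}{2A}\Big)-\frac aA\Big]
\ge\sqrt{\frac{2\pi}{1.15a}}\Big(\frac b2-1\Big)>\frac{1.9}{\sqrt a}.
\]
On the other hand, $D_2\le2ae^{-d+b/12}\le2ae^{-0.325a}<1.3/\sqrt a$ for $a\ge13.5$. Thus $D_1>D_2$.
\end{proof}

\begin{lemma}\label{L8}
If $x=x_0$, then $t=s$ in (\ref{shape}).
\end{lemma}

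\begin{proof}
By Lemma \ref{L7}, $m=2$. Suppose that $t<s$. Put $a=x_0^2/t$ and $b=x_0^2/s\in[2.44,3.67]$, so that $d>0$. Let
\[
E(u)=e^{bu(1-u)+d(1-u^2)},\qquad L=\int_0^1e^{bu(1-u)}\mathrm du .
\]
Jensen's inequality gives $L\ge e^{b/6}>1.5$. Substitute $v=-u$ in (\ref{Iforms}), and use $E'=(b-au-bu)E$. This yields
\begin{align*}
e^{a/2}d\cdot\Delta(a,b;f_b)&=\int_0^1(b-au)E\,\mathrm du-\Big(a-\frac b2\Big)L\\
&=1-e^d+b\int_0^1uE\,\mathrm du-\Big(\frac b2+2d\Big)L\\
&=-2dL+\sum_{j\ge1}\frac{d^j}{j!}\Big[b\int_0^1u(1-u^2)^je^{bu(1-u)}\mathrm du-1\Big].
\end{align*}
Since $be^{b/4}\le9.2$, the bracket is at most $4.6/(j+1)-1$. Discarding the negative terms with $j=4$ and $j\ge6$, we bound the whole expression by
\[
d\,(-1.7+0.267d+0.025d^2-0.0019d^4).
\]
The polynomial in parentheses is negative on $[0,4]$, even without its last term, and it is decreasing on $[4,\infty)$. Hence $\Delta<0$, contrary to Lemma \ref{L2}.
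\end{proof}

The two lemmas and Theorem \ref{T1} give $G_k(x_0)=0.95$, and $G_k=G_3$ on $[x_0,\infty)$, for all $3\le k\le\infty$. Since $G_k$ is strictly increasing, this proves all assertions except (ii).

For (ii), let $x=\xi_k(\delta)$. Lemma \ref{L1} gives $2\Pb(2x)<\delta\le10^{-5}$. So $x>2.2$, and $x^2>4\ln3$. By (\ref{mills}),
\[
Q(x)\le6\Pb(3x/\sqrt2)\le6e^{-x^2/4}\,\Pb(2x)<2\Pb(2x)<\delta .
\]
Thus $p^\circ$ is not least favorable.

\section{Proof of Theorem \ref{T3}}

Write $\xi=\xi_k(\delta)$ and
\[
r=n\vep,\qquad h=n^{-1/2},\qquad w=\lceil2r\rceil-1,\qquad\text{so that } w<2r\le w+1 .
\]
For real $\mu$, the \emph{window} $\{j\in\Z:|j-\mu|<r\}$ has $w$ or $w+1$ elements. If it is nonempty, its midpoint is within $\frac12$ of $\mu$. It has exactly $w$ elements if
\begin{equation}\label{narrow}
\operatorname{dist}\Big(\mu,\ \Z+\frac{w+1}2\Big)\le\frac{w+1}2-r .
\end{equation}

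We first exclude small sample sizes. If $w=0$, the choice $p_1=\vep$ gives $C_n(p)=0$. If $w\ge1$, then $n>1/(2\vep)$ is large, and we choose $np_1\in\Z+\frac{w+1}2$ within $\frac12$ of $n/2$. Every value of $N_1$ then has probability $O(h)$, so $C_n(p)=O(wh)=O(\vep\sqrt n)$. Thus there is $x_1>0$, depending only on $\delta$, such that no $n$ with $\vep\sqrt n<x_1$ is sufficient when $\vep$ is small.

From now on, $x_1\le\vep\sqrt n\le\xi+1$ and $\vep\to0$. The symbol $\tO(u)$ denotes a quantity bounded in absolute value by $u$ times a fixed power of $\ln n$, uniformly in all variables other than $\delta$.

\begin{lemma}\label{L9}
Suppose that $K\ge3$ and $p_1,\ldots,p_K\ge(\ln n)^{-2}$. Let $w_i$ be the size of the window of $np_i$. Then
\[
\Pr\{|N_i-np_i|<r,\ i\le K\}=\Pr\{|Z_i|<w_ih/2,\ i\le K\}+\tO(h^2).
\]
\end{lemma}

\begin{proof}
Note that $K\le(\ln n)^2$. Let $\eta=1-\sum_{i\le K}p_i$, and let $c_i$ be the midpoint of the window of $np_i$. As in Levin \cite{Levin}, represent the counts as independent Poisson variables $Y_0,Y_1,\ldots,Y_K$ with means $n\eta,np_1,\ldots,np_K$, conditioned to have sum $n$. The conditioning event has probability $h(1+O(h^2))/\sqrt{2\pi}$. By Fourier inversion, the two probabilities in the lemma are
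\begin{equation}\label{fourier}
\frac{1+O(h^2)}{\sqrt{2\pi}}\int_{-\pi/h}^{\pi/h}\operatorname{Re}\prod_{i=0}^KA_i(u)\,\mathrm du
\qquad\text{and}\qquad
\frac1{\sqrt{2\pi}}\int_{-\infty}^{\infty}\prod_{i=0}^KF_i(u)\,\mathrm du .
\end{equation}
Here, for $i\ge1$,
\[
A_i(u)=\mathbb E\big[e^{\mathrm iuh(Y_i-c_i)};\ |Y_i-np_i|<r\big],\qquad
F_i(u)=\int_{|y|<w_ih/2}\phi_{p_i}(y)\cos(uy)\,\mathrm dy,
\]
and
\[
A_0(u)=\exp\Big(n\eta(e^{\mathrm iuh}-1-\mathrm iuh)+\mathrm iuh\sum_{i=1}^K(c_i-np_i)\Big),\qquad F_0(u)=e^{-\eta u^2/2}.
\]
All these functions have modulus at most one. Let $T=1+|u|$. Integration by parts gives $F_i=\tO(1/T)$ for $i\ge1$. In the following estimates, $|u|\le\pi/h$, so that $hT=O(1)$.

Let $i\ge1$. For $j$ in the window, put $y=h(j-c_i)$. These points are bounded and form a grid symmetric about zero. Stirling's formula gives
\[
\Pr\{Y_i=j\}=h\phi_{p_i}(y)\Big[1+h\Big(\frac{y^3}{6p_i^2}-\frac{(c_i-np_i+\frac12)\,y}{p_i}\Big)+\tO(h^2)\Big].
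\]
The correction of order $h$ is odd in $y$. Hence
\[
\operatorname{Im}A_i=\tO(h),\qquad\operatorname{Re}A_i=S_i+\tO(h^2),\qquad\text{where } S_i=\sum_yh\phi_{p_i}(y)\cos(uy).
\]
The cells of length $h$ centered at the grid points partition the range of integration of $F_i$. Expand $\phi_{p_i}$ to first order on each cell, and use $\int_{-h/2}^{h/2}ze^{\mathrm iuz}\mathrm dz=O(h^3|u|)$. This gives
\[
F_i=\frac{\sin(uh/2)}{uh/2}\,S_i+\tO(h^2T).
\]
The reciprocal of the fraction is $1+O(h^2u^2)$. Since $F_i=\tO(1/T)$, we conclude that
\begin{equation}\label{Ai}
\operatorname{Re}(A_i-F_i)=\tO(h^2T),\qquad A_i-F_i=\tO(h),\qquad A_i=\tO(1/T).
\end{equation}

Next write $A_0=e^{-\alpha+\mathrm i\omega}$, where $\alpha=n\eta(1-\cos uh)$. Taylor's formula gives
\[
\alpha\ge\frac{2\eta u^2}{\pi^2},\qquad0\le\frac{\eta u^2}2-\alpha\le\frac{\eta u^4h^2}{24},\qquad\omega=(1+\eta u^2)\,\tO(hT).
\]
Since $(1+\eta u^2)^2e^{-\alpha}$ is bounded, it follows that
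\begin{equation}\label{A0}
\operatorname{Re}(A_0-F_0)=\tO(h^2T^2),\qquad A_0-F_0=\tO(hT).
\end{equation}

Telescoping twice, we have
\[
\prod_iA_i-\prod_iF_i=\sum_i(A_i-F_i)\prod_{l\ne i}F_l+\sum_{i<j}(A_i-F_i)(A_j-F_j)\prod_{l<i}A_l\prod_{l>i,\ l\ne j}F_l .
\]
The $F_l$ are real and $K\ge3$. By (\ref{Ai}) and (\ref{A0}), the real part of every term is therefore $\tO(h^2/T)$. There are $\tO(1)$ terms, so the real part of the difference has integral $\tO(h^2)$ over $|u|\le\pi/h$. Finally, $\prod_iF_i=\tO(T^{-3})$, so the range $|u|>\pi/h$ contributes $\tO(h^2)$ to (\ref{fourier}).
\end{proof}

\begin{lemma}\label{L10}
$C_n(p)\ge G_k(wh/2)-\tO(h^2)$, uniformly in $p$.
\end{lemma}

\begin{proof}
Call a category \emph{small} if $p_i<(\ln n)^{-2}$. At most $n^3$ small categories have $p_i\ge n^{-3}$. By Bernstein's inequality, each of them violates its margin with probability at most
\[
2\exp\Big(-\frac{r^2}{2np_i+2r/3}\Big)=O(n^{-4}).
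\]
If $p_i<n^{-3}$, a violation requires $N_i\ge2$, which has probability at most $n^2p_i^2\le p_i/n$. Thus ignoring all small categories changes $C_n(p)$ by $O(h^2)$. If at least three categories remain, Lemma \ref{L9} and $w_i\ge w$ give the result.

Suppose that at most two remain. Let $G^*(x)$ be the minimum of $\Pr\{|Z_1|<x,|Z_2|<x\}$ over $p_1+p_2\le1$. This is a continuous function, and $G^*(x)>G_3(x)$. Indeed, if $p_1$, $p_2$ and $1-p_1-p_2$ are all positive, then adding the constraint $|Z_1+Z_2|<x$ strictly lowers the probability. Otherwise the probability is at least $2\Phi(2x)-1$, and Lemma \ref{L1} applies. So $G^*-G_3$ is bounded away from zero on $[x_1,\xi+1]$.

Apply the central limit theorem along subsequences on which $\vep\sqrt n$ and the remaining probabilities converge. It gives $C_n(p)\ge G^*(\vep\sqrt n)-o(1)$ uniformly. For small $\vep$, this exceeds $G_3(\vep\sqrt n)\ge G_k(wh/2)$.
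\end{proof}

Fix a least favorable $p^*$ of the form (\ref{shape}), with $K\ge3$ positive coordinates. The constraint $\sum np_i=n$ may prevent all $K$ windows from having only $w$ elements. The next lemma accounts for this.

\begin{lemma}\label{L11}
Let $w'=w$ if $2r\le w+\frac23$, and let $w'=w+\frac13$ otherwise. There is a $p$ such that
$C_n(p)\le\Gamma(p^*,w'h/2)+\tO(h^2)$.
\end{lemma}

\begin{proof}
Choose $c_i\in\Z+\frac{w+1}2$, for $i\le K$, such that $c_i=np_i^*+O(1)$ and $D=n-\sum c_i$ satisfies $|D|\le\frac12$. The vectors $p$ constructed below have the same support as $p^*$, and $p-p^*=O(h^2)$. Their normal laws are nondegenerate on the hyperplane $\sum z_i=0$, and so are within $O(h^2)$ of that of $p^*$ in total variation. We may therefore use the law of $Z$ under $p^*$ when applying Lemma \ref{L9}.

If $2r\le w+\frac23$, take $np_i=c_i+D/K$. Since $|D|/K\le\frac16$, condition (\ref{narrow}) holds for every $i\le K$. Lemma \ref{L9} gives the result.

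Otherwise, consider the function $(y_1,\ldots,y_K)\mapsto\Pr\{|Z_i|<y_i,\ i\le K\}$, which is log-concave by Pr\'ekopa's theorem. For $j\le K$, let $P_j$ be its value when $y_j=(w+1)h/2$ and all other $y_i=wh/2$. The average of these $K$ points has all coordinates equal to $(w+1/K)h/2$. Hence, for some $j$,
\[
P_j\le\Gamma\big(p^*,(w+1/K)h/2\big)\le\Gamma(p^*,w'h/2).
\]
Take $np_j=c_j+D$, and $np_i=c_i$ for $i\ne j$. Then $w_j\le w+1$ and all other $w_i=w$. Lemma \ref{L9} again gives the result.
\end{proof}

We can now prove the theorem. Both $\ln G_k$ and $\ln\Gamma(p^*,\cdot)$ are concave, strictly increasing, and equal to $\ln(1-\delta)$ at $\xi$. Hence there is $c_0>0$ such that, for small $u>0$,
\begin{equation}\label{slope}
G_k\big(\sqrt{\xi^2+u}\big)\ge1-\delta+c_0u,\qquad\Gamma\big(p^*,\sqrt{\xi^2-u}\big)\le1-\delta-c_0u .
\end{equation}
Let $\rho=\vep(\ln\frac1\vep)^c$. Since $h$ is comparable to $\vep$, we can choose $c>0$ so large that the error terms in Lemmas \ref{L10} and \ref{L11} are $o(\vep\rho)$.

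If $n=n^+(\vep;\xi,c)$, then $w=\lceil2\xi^2/\vep+\rho\rceil$ and $2r\le w+2\vep$. Therefore
\[
\Big(\frac{wh}2\Big)^2=\frac\vep2\cdot\frac{w^2}{2r}\ge\frac\vep2(w-2\vep)\ge\xi^2+\frac{\vep\rho}2-\vep^2 .
\]
By Lemma \ref{L10} and (\ref{slope}), $\inf_pC_n(p)>1-\delta$ for small $\vep$.

If $n<n^-(\vep;\xi,c)$, then $2r\le\lceil2\xi^2/\vep-\rho\rceil$, and so $w<2\xi^2/\vep-\rho$. We have $(w+\frac13)^2=w(w+\frac23)+\frac19$ and $1/w=O(\vep)$. In both cases of Lemma \ref{L11}, it follows that
\[
\Big(\frac{w'h}2\Big)^2=\frac\vep2\cdot\frac{w'^2}{2r}\le\frac\vep2\Big(w+\frac1{9w}\Big)\le\xi^2-\frac{\vep\rho}2+O(\vep^2).
\]
By Lemma \ref{L11} and (\ref{slope}), $C_n(p)<1-\delta$ for some $p$ when $\vep$ is small.

This proves the bounds for each $k$. By Theorem \ref{T1}, $\xi_k(\delta)=\xi_\infty(\delta)$ for all $k\ge k_0$, where $k_0$ depends only on $\delta$. For these $k$ we have $n_{k_0}\le n_k\le n_\infty$. Hence $c$ and $\vep_0$ can be chosen independently of $k$.

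\section{Proof of Theorem \ref{T4}}

The limiting coverage probability is now
\[
\Gamma(\lambda,x)=\exp\Big(-\sum_i\Psi(\lambda_i/x^2)\Big),\qquad\Psi(u)=-\ln\big(2\Phi(u^{-1/2})-1\big),\quad\Psi(0)=0 .
\]

\begin{lemma}\label{L12}
The minimum of $\Gamma(\lambda,x)$ over $\sum\lambda_i\le\Lambda$ equals
\[
G(x)=\min_{1\le m\le k}\big(2\Phi(x\sqrt{m/\Lambda})-1\big)^m .
\]
\end{lemma}

\begin{proof}
Let $k$ be finite. Since $\Psi$ is increasing, a minimizer has $\sum\lambda_i=\Lambda$. Differentiation gives $\Psi'=1/(2L)$, where
\[
L(u)=u\int_0^1e^{(1-v^2)/(2u)}\mathrm dv=\sum_{j\ge0}l_ju^{1-j},\qquad l_j>0 .
\]
Thus $L'$ is strictly concave. Suppose that a minimizer has two positive coordinates $x^2u_1<x^2u_2$. The first-order condition gives $L(u_1)=L(u_2)$. So $L'$ has mean zero on $[u_1,u_2]$, and strict concavity gives $L'(u_1)+L'(u_2)<0$. Hence
\[
\Psi''(u_1)+\Psi''(u_2)=-\frac{L'(u_1)+L'(u_2)}{2L(u_1)^2}>0 ,
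\]
which contradicts the second-order condition. All positive coordinates are therefore equal.

The case $k=\infty$ follows by taking limits of finite products. The minimum over $m$ is attained because its terms tend to one.
\end{proof}

The function $G$ is log-concave and strictly increasing, and $G(\xi)=1-\delta$. Let $m$ attain the minimum at $\xi$, and let $\lambda^*$ have $m$ coordinates equal to $\Lambda/m$ and the rest zero. We keep the notation of Appendix C, with constants now allowed to depend on $\Lambda$.

Small sample sizes are excluded as before. If $w=0$, take $\lambda_1=\vep$. If $w\ge1$, take $n\lambda_1\in(n\Lambda-1,n\Lambda]$ in $\Z+\frac{w+1}2$.

The first paragraph of the proof of Lemma \ref{L10} applies to Poisson counts. It removes the categories with $\lambda_i<(\ln n)^{-2}$ at a cost of $O(h^2)$. At most $\Lambda(\ln n)^2$ categories remain. By (\ref{Ai}) at $u=0$, whose proof is unchanged for $\lambda_i\le\Lambda$, each of them is covered with probability
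\[
2\Phi\Big(\frac{w_ih}{2\sqrt{\lambda_i}}\Big)-1+\tO(h^2).
\]
By independence, the coverage probability is at least $G(wh/2)-\tO(h^2)$ for every admissible $\lambda$.

Conversely, take $n\lambda_i\in(n\Lambda/m-1,n\Lambda/m]$ in $\Z+\frac{w+1}2$ for $i\le m$, and take the other means to be zero. By (\ref{narrow}), the coverage probability is then at most $\Gamma(\lambda^*,wh/2)+\tO(h^2)$.

These two bounds replace Lemmas \ref{L10} and \ref{L11}, with $w'=w$. The argument from (\ref{slope}) onward completes the proof.

\begin{thebibliography}{99}

\bibitem{ChenP} X. Chen, ``Exact computation of minimum sample size for estimation of Poisson parameters,'' arXiv:0707.2116, 2007.

\bibitem{ChenB} X. Chen, ``Exact computation of minimum sample size for estimation of binomial parameters,'' arXiv:0707.2113, 2007.

\bibitem{CKL} D. Cohen, A. Kontorovich and Y. Livshitz, ``Improved distribution estimation in $\ell_\infty$,'' arXiv:2605.30509, 2026.

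\bibitem{Efron} B. Efron, ``Increasing properties of P\'olya frequency functions,'' {\it Ann. Math. Statist.}, vol. 36, pp. 272--279, 1965.

\bibitem{FS} S. Fitzpatrick and A. Scott, ``Quick simultaneous confidence intervals for multinomial proportions,'' {\it J. Amer. Statist. Assoc.}, vol. 82, pp. 875--878, 1987.

\bibitem{Harter} H. L. Harter, ``Tables of range and studentized range,'' {\it Ann. Math. Statist.}, vol. 31, pp. 1122--1147, 1960.

\bibitem{KP} A. Kontorovich and A. Painsky, ``Distribution estimation under the infinity norm,'' arXiv:2402.08422, 2024.

\bibitem{Kwong} K. S. Kwong, ``On sample size and quick simultaneous confidence interval estimations for multinomial proportions,'' {\it J. Comput. Graph. Statist.}, vol. 7, pp. 212--222, 1998.

\bibitem{Levin} B. Levin, ``A representation for multinomial cumulative distribution functions,'' {\it Ann. Statist.}, vol. 9, pp. 1123--1126, 1981.

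\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' {\it Acta Sci. Math. (Szeged)}, vol. 34, pp. 335--343, 1973.

\bibitem{Thompson} S. K. Thompson, ``Sample size for estimating multinomial proportions,'' {\it Amer. Statist.}, vol. 41, pp. 42--46, 1987.

\bibitem{vdV} A. W. van der Vaart, {\it Asymptotic Statistics}, Cambridge University Press, 1998.

\bibitem{Wang} H. Wang, ``Exact confidence coefficients of simultaneous confidence intervals for multinomial proportions,'' {\it J. Multivariate Anal.}, vol. 99, pp. 896--911, 2008.

\end{thebibliography}

\end{document}
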